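\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}\item[{\bf A\arabic{hypA}}]}{\end{itemize}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Convergence at the Optimal Rate of a Complex-valued Block Online Algorithm for Simultaneous Localization and Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
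\maketitle

\begin{abstract}
Online estimation methods for hidden Markov models have been applied to Simultaneous Localization And Mapping (SLAM) by treating the map as a static parameter. Their theory does not cover this application, and does not say how the error depends on the number $q$ of landmarks. We settle this dependence for planar triangulated maps observed in range and bearing. When the noise level is $\sigma$ and each part of the map is seen about $m$ times, the minimax uniform error is of order $\sigma m^{-1/2}\log q$. It is attained by a one-pass algorithm with linear memory and no initial guess. At a fixed noise level $m=q^{o(1)}$ suffices, and $m=1$ suffices if $\sigma\log q$ is small. In contrast, joint maximum likelihood can have an error of order at least $\min(1,\sigma^2\sqrt q)$, however large $m$ is. The algorithm adds imaginary Gaussian noise to the observations and solves a least squares problem over the complex numbers. We prove that this device attains the Cram\'er--Rao bound in a general class of nonlinear regression models, including SLAM at small noise, whose dimension may be exponential in the signal-to-noise ratio.
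\end{abstract}

\section{Introduction}

In the SLAM problem, a robot measures the range and bearing of nearby landmarks from unknown poses and has to reconstruct the map. Le Corff and Fort \cite[Section 3.2]{LF} view the map as the parameter of a hidden Markov model and estimate it with their Particle Block Online EM (P-BOEM) algorithm, which reads each observation once. Gradient methods with the same purpose appear in \cite{MC} and \cite{OW}. The theory of such algorithms, see \cite{LF}, \cite{LF2} and \cite{TD}, deals with a parameter of fixed dimension. It gives convergence to stationary points of the likelihood, or to their vicinity, under a strong mixing condition which the motion of the robot violates. It does not tell whether an online method can find the right map without a good initial guess, nor what accuracy is possible on a large map.

For linear measurements the answer is known: the Kalman filter converges \cite{Dis}, and on two-dimensional networks the optimal variance grows as the logarithm of the distance \cite{BH}. For nonlinear measurements, much work aims at computing or certifying the joint maximum likelihood estimate of the poses and the map, see \cite{Car}, \cite{Ros}, \cite{HB} and the survey \cite{Cad}. For distance data with bounded adversarial errors, \cite{JM} gives bounds which grow polynomially with the size of the map. To our knowledge, no estimator has been shown to retain the logarithmic position error of the linear theory in a nonlinear model of this kind.

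The obstacle is bias. A nonlinear estimator has a local bias of order $\sigma^2$, see \cite{Box}, which is negligible next to its local fluctuations. Across a map of diameter $\sqrt q$, however, the fluctuations almost cancel, whereas the biases add up. Removing finitely many orders of the bias postpones the problem only to maps of size polynomial in $1/\sigma$.

In this paper, all orders are removed at once. An independent copy of the noise, multiplied by $\ii=\sqrt{-1}$, is added to each observation. The least squares equations are solved over $\Cset$, and the real part of the solution is returned. The fact that imaginary noise makes an entire function of a Gaussian vector unbiased was exploited by Stefanski \cite{Ste}, see also \cite{SC}. Here the estimator is implicit and only locally holomorphic, and the Euclidean norm of the noise may be huge. The new step is to follow the solution along a complex Brownian motion. It is then a conformal martingale in the sense of \cite{GS}. This keeps it in its domain of analyticity and, at the same time, identifies its fluctuations. The closest general result that we know is the iterated bias reduction of \cite{KZ}, which needs only finite smoothness but requires the expected squared norm of the noise to be small.

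Section~\ref{sec:alg} introduces the {\em Complex Block Online} (CBO) algorithm. It keeps the architecture of \cite{LF}, with running averages and one update per block, but it uses no particles; we make no claim about P-BOEM itself. Section~\ref{sec:ex} contains two examples, the second of which shows the failure of maximum likelihood. Section~\ref{sec:conv} states the general theorem on complex least squares, the rate of the CBO algorithm, the matching lower bound and the efficiency result. The proofs are in Section~\ref{sec:proofs} and Appendix~\ref{app:geo}.

\section{The Complex Block Online algorithm}
\label{sec:alg}

\subsection{Notations and model assumptions}

We write $|\cdot|$ for the Euclidean or Hermitian norm and $\|\cdot\|$ for the operator norm. The product $z\cdot z'=\sum_k z_kz'_k$ and the transpose involve no conjugation. The rotation of $z\in\R^2$ by $\pi/2$ is $z^\perp$.

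The map is $\theta=(\theta_1,\dots,\theta_q)\in(\R^2)^q$. At time $t$, the robot has position $p_t\in\R^2$ and heading $\alpha_t$, and it sees a set $V_t$ of landmarks whose labels are known. As in \cite{LF}, it observes
\begin{equation}\label{eq:obs}
y_{t,j}=\begin{pmatrix}|\theta_j-p_t|\\ \arg(\theta_j-p_t)-\alpha_t\end{pmatrix}+\sigma R^{1/2}\xi_{t,j}\;,\qquad j\in V_t\;,
\end{equation}
where the $\xi_{t,j}$ are independent standard Gaussian vectors, $\sigma$ and $R$ are known, and bearings are read modulo $2\pi$. The poses are unknown and deterministic, and the sets $V_t$ are a fixed design. By conditioning, the guarantee for the CBO algorithm also covers any random motion independent of the sensor noise, such as the bicycle model of \cite{LF}.

Fix a constant $K\geq1$, known to the algorithm.

\begin{hypA}\label{A:map}
A list $\Tri$ of triples of labels is given. The corresponding triangles are listed counterclockwise and form a triangulation, with vertices $\theta_1,\dots,\theta_q$, of a domain $\Omega$. Their sides have lengths in $[1/K,K]$ and their angles are at least $1/K$. The domain $\Omega$ is the image of $[0,\sqrt q]^2$ under some unknown $K$-bi-Lipschitz map.
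\end{hypA}

Thus the landmarks fill a two-dimensional region, and we know which ones are neighbors. No coordinates are given. Throughout, $c$ and $C$ are positive constants depending only on $K$, which may change from line to line, and $q$ is larger than such a constant.

The map is identifiable only up to a rigid motion $g$, so the loss is
\[
\err(\hat\theta,\theta)=\min_g\max_{j\le q}|g(\hat\theta_j)-\theta_j|\;.
\]
Lemma~\ref{lem:geo} computes from $\Tri$ two sets of labels $I_0,I_1$, each of size at least $cq$, whose centroids $\bar\theta_{I_0},\bar\theta_{I_1}$ are at distance at least $c\sqrt q$. We work in the {\em anchor frame}, where $\bar\theta_{I_0}=0$ and $\bar\theta_{I_1}$ lies on the positive first axis. Then $\theta$ belongs to the known linear space
\[
U=\{u\in(\R^2)^q:\ \bar u_{I_0}=0,\ \text{the second coordinate of }\bar u_{I_1}\text{ is }0\}\;.
\]

\subsection{Averaged complex statistics}

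When $y_{t,j}$ arrives, draw an independent standard Gaussian vector $\xi'_{t,j}$ and set
\begin{equation}\label{eq:tilde}
\tilde y_{t,j}=y_{t,j}+\ii\sigma R^{1/2}\xi'_{t,j}\in\Cset^2\;.
\end{equation}
A {\em corner} $a=(j,k,l)$ is a triangle of $\Tri$ listed counterclockwise from one of its vertices $j$. Let $\gamma_a$ be its angle at $j$, and put $D_au=u_k-u_j$. For $(r,\beta)\in\Cset^2$ let $e_\pm(r,\beta)=r\rme^{\pm\ii\beta}$. Define the entire functions
\begin{align*}
S_a^{\rm len}(y_t)&=\{e_+(y_{t,k})-e_+(y_{t,j})\}\{e_-(y_{t,k})-e_-(y_{t,j})\}\;,\\
S_a^{\rm ang}(y_t)&=\{e_+(y_{t,l})-e_+(y_{t,j})\}\{e_-(y_{t,k})-e_-(y_{t,j})\}\;.
\end{align*}
Their noise-free values are $|D_a\theta|^2$ and $|\theta_l-\theta_j||\theta_k-\theta_j|\rme^{\ii\gamma_a}$, whatever the pose. A triangle is {\em seen} at time $t$ if its three vertices are in $V_t$. The algorithm maintains the averages $\Sigma_a^{\rm len}$ and $\Sigma_a^{\rm ang}$ of $S_a^{\rm len}(\tilde y_t)$ and $S_a^{\rm ang}(\tilde y_t)$ over the times at which the triangle of $a$ has been seen.

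\subsection{The complex least squares step}

We describe this step for a general regression problem. The parameter is $\vt\in\R^p$. For $a=1,\dots,n$, the datum $\tilde y_a\in\Cset$ is a noisy value of $f_a(D_a\vt)$, where $D_a$ is a real matrix with few rows and $f_a$ is analytic. Put $g_a(z,y)=(f_a(z)-y)\nabla f_a(z)$. The equation to be solved is
\begin{equation}\label{eq:normal}
F(\vt,\tilde y):=\sum_a D_a^\top g_a(D_a\vt,\tilde y_a)=0\;,\qquad \vt\in\Cset^p\;.
\end{equation}
This is the holomorphic extension of the normal equations. It does not minimize a sum of squared moduli.

Suppose that rough real approximations $v_a$ of the vectors $D_a\vt$, called a {\em pilot}, are available. Let $\pi_a$ be the projection onto the closed complex ball of center $v_a$ and radius $2\rho_0$, with $\rho_0$ as in Theorem~\ref{th:cls}. Set $A_a=\nabla f_a(v_a)\nabla f_a(v_a)^\top$ and $\hat H=\sum_aD_a^\top A_aD_a$, and iterate
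\begin{equation}\label{eq:iter}
\vt^{(k+1)}=\hat H^{-1}\sum_aD_a^\top\{A_az_a-g_a(z_a,\tilde y_a)\}\;,\qquad z_a=\pi_a(D_a\vt^{(k)})\;.
\end{equation}
In the CBO algorithm, $\R^p$ is identified with $U$, the index $a$ runs over the corners, $f_a(z)=z\cdot z$ and $\tilde y_a=\Sigma^{\rm len}_a$.

\subsection{The pilot step}
\label{sec:pilot}

Directions are estimated first, as in \cite{Car}, by an adjustment of angles similar to that of \cite{SdS}.
\begin{enumerate}[(i)]
\item Project the vector $(\operatorname{Arg}\Sigma_a^{\rm ang})_a$ orthogonally onto the affine space where the angles sum to $\pi$ in each triangle and to $2\pi$ around each interior vertex. Call the result $\tilde\gamma$.
\item The {\em medial graph} has the edges of $\Tri$ as nodes, and one link from $jk$ to $jl$ for each corner $a=(j,k,l)$. Give direction $0$ to one edge. Propagate directions along a spanning tree of the medial graph by the rules $\varphi_{jl}=\varphi_{jk}+\tilde\gamma_a$ and $\varphi_{kj}=\varphi_{jk}+\pi$, modulo $2\pi$. Let $v_a$ have direction $\varphi_{jk}$ and length $|\Sigma_a^{\rm len}|^{1/2}$.
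\item Sum these vectors along a breadth-first tree of $\Tri$ to obtain provisional positions. Rotate all the $v_a$ so that the provisional vector from the centroid of $I_0$ to that of $I_1$ points along the positive first axis.
\end{enumerate}

\begin{algorithm}[h]
\caption{CBO}
\begin{algorithmic}
\REQUIRE $\Tri$, $K$, $\sigma$, $R$, update times $T_1<T_2<\cdots$.
\FOR{$t\geq1$}
\STATE Compute $\tilde y_t$ by \eqref{eq:tilde}, update $\Sigma^{\rm len}$ and $\Sigma^{\rm ang}$, and discard the observation.
\IF{$t$ is an update time}
\STATE Compute the pilot and iterate \eqref{eq:iter} from $\vt^{(0)}=0$.
\STATE Return the real part $\hat\theta$ of the last iterate.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Two examples}
\label{sec:ex}

\subsection{A chain of compass readings}

A robot makes $n$ unit steps in directions $\varphi_a\in[\pi/6,\pi/3]$ and reads $y_a=\varphi_a+\sigma\xi_a$, with $\sigma\le1$. The maximum likelihood estimate of its final abscissa is $\sum_a\cos y_a$. Its standard deviation is of order $\sigma\sqrt n$. Since $\E\cos y_a=\rme^{-\sigma^2/2}\cos\varphi_a$, its bias is of order $\sigma^2n$, and dominates when $n\gg\sigma^{-2}$. On the other hand, $\re\cos(y_a+\ii\sigma\xi'_a)=\cos(y_a)\cosh(\sigma\xi_a')$ is exactly unbiased. In this example the correction could be made by hand. In a map with loops, each position depends implicitly on all the observations, and no such formula is available.

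\subsection{Maximum likelihood on the triangular lattice}

Let the map be a rhombus of the triangular lattice, with $q=(L+1)^2$ vertices and $2L^2$ equilateral triangles of circumradius $1$. The robot takes $m$ readings from the center of each triangle and sees its three vertices. Let $R$ be the identity. The joint maximum likelihood estimator, also called bundle adjustment, minimizes over all maps and poses the sum of the squared residuals in \eqref{eq:obs}, the bearing residuals being reduced to $(-\pi,\pi]$.

\begin{theorem}\label{th:ml}
There are absolute constants $c,C>0$ with the following property. If $\sigma\le c$ and $q\geq C\sigma^{-2}$, then for every $m\ge1$, with probability at least $9/10$, every global minimizer satisfies
\[
\err(\hat\theta^{\rm ML},\theta)\geq c\min(1,\sigma^2\sqrt q)\;.
\]
\end{theorem}

The mechanism is a systematic shrinkage of the map. The persistence of a bias as $m\to\infty$ is an instance of the Neyman--Scott phenomenon \cite{NS}. The point of the theorem is the amplification by $\sqrt q$, which matters even when the noise vanishes. For $m=1$ and $\sigma=q^{-1/4}$, maximum likelihood is inconsistent, whereas the error of the CBO algorithm is $O(q^{-1/4}\log q)$ by Theorem~\ref{th:rate}.

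\section{Convergence of the Complex Block Online algorithm}
\label{sec:conv}

\subsection{Assumptions}

Fix an update time $T$ and an integer $m\ge1$, and set $\Lambda=\log(qT)$.

\begin{hypA}\label{A:obs}
The eigenvalues of $R$ and the ranges $|\theta_j-p_t|$, $j\in V_t$, lie in $[1/K,K]$, and $0<\sigma\le K$. Each triangle is seen at least $m$ times up to time $T$.
\end{hypA}

The next condition is used only in Section~\ref{sec:opt}. With A\ref{A:map} and A\ref{A:obs}, it implies that $T$ is of order $mq$.

\begin{hypA}\label{A:bal}
At each time some triangle is seen. Each landmark is seen at most $Km$ times up to time $T$.
\end{hypA}

The last condition concerns the general regression problem, with true parameter $\vt_\star$ and $n\ge2$. Let $Du=(D_au)_a$ and $y_\star=(f_a(D_a\vt_\star))_a$. Let $J$ be the Jacobian matrix, $(Ju)_a=\nabla f_a(D_a\vt_\star)\cdot D_au$, and let $H=J^\top J$.

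\begin{hypA}\label{A:reg}
\begin{enumerate}[(a)]
\item Each $D_a$ has at most $K$ rows. Each $f_a$ is real at real points, and is holomorphic and bounded by $K$ on the complex ball of center $D_a\vt_\star$ and radius $1/K$.
\item $H$ is invertible and, for some $\kappa\geq1$, $|Du|\le\kappa|Ju|$ for all $u\in\R^p$.
\end{enumerate}
\end{hypA}

Condition (b) involves only the linearized model at the true parameter, and only Euclidean norms.

\subsection{Error of the complex least squares step}

Let $B=B'+\ii B''$, where $B'$ and $B''$ are independent standard Brownian motions of the same finite dimension. We call {\em conformal noise of level $\eps$} a process $W_s=\int_0^s\Gamma\,\rmd B$, $0\le s\le1$, where $\Gamma$ is a predictable complex matrix with $\|\Gamma\|\le\eps$.

\begin{theorem}\label{th:cls}
Assume A\ref{A:reg}, and let $\tilde y=y_\star+W_1$, where $W$ is a conformal noise of level $\eps$. There are constants $c_0,c,C$ depending only on $K$ such that the following holds with $\rho_0=c_0\kappa^{-2}$. If
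\[
\eta:=\kappa^3\eps\sqrt{\log n}\le c\;,
\]
then there are a centered random vector $\Delta\in\R^p$ satisfying
\begin{equation}\label{eq:Delta}
\E\,\rme^{\ell\cdot\Delta}\le\exp\big(C\eta^2\eps^2\,\ell^\top H^{-1}\ell\big)\qquad\text{for all }\ell\in\R^p\;,
\end{equation}
and an event of probability at least $1-n^{-10}$ on which:
\begin{enumerate}[(i)]
\item Equation \eqref{eq:normal} has exactly one solution $\hat\vt$ with $\max_a|D_a(\hat\vt-\vt_\star)|\le\rho_0$.
\item For every real pilot with $\max_a|v_a-D_a\vt_\star|\le\rho_0$ and every $\vt^{(0)}$, the iterates \eqref{eq:iter} satisfy $|J(\vt^{(k)}-\hat\vt)|\le2^{-k}|J(\vt^{(0)}-\hat\vt)|$.
\item $\re\hat\vt=\vt_\star+H^{-1}J^\top\re W_1+\Delta$.
\end{enumerate}
\end{theorem}

Consider the Gaussian model $y=y_\star+\sigma\xi$, and take $\tilde y=y+\ii\sigma\xi'$. Then $W=\sigma B$, and the linear term in (iii) has law $\mathcal N(0,\sigma^2H^{-1})$. Its covariance is the Cram\'er--Rao bound. By \eqref{eq:Delta}, the remainder is smaller by a factor $O(\eta)$ {\em in every direction}. In particular, the added noise costs nothing to first order. For bounded $\kappa$, the estimator is efficient as soon as $\log n=o(\sigma^{-2})$, with no other restriction on $p$. Note also that the pilot may depend on the data in any way.

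\subsection{Rate of convergence}

\begin{theorem}\label{th:rate}
Assume A\ref{A:map} and A\ref{A:obs}, and put $\eps=\sigma/\sqrt m$. There are constants $c_\star,C_\star,C$ depending only on $K$ such that, if
\begin{equation}\label{eq:size}
\sigma^2\Lambda^2\exp\big(C_\star\sigma\sqrt\Lambda\big)\le c_\star m\;,
\end{equation}
then the CBO estimate at time $T$, computed with $\lceil C\log(q/\eps)\rceil$ iterations, satisfies
\[
\max_{j\le q}|\hat\theta_j-\theta_j|\le C\,\frac{\sigma\log q}{\sqrt m}
\]
with probability at least $1-Cq^{-10}$. The algorithm keeps $O(q)$ statistics and processes each observation in $O(1)$ operations. An update can be carried out in an expected number $O(q\log^C(q/\eps))$ of arithmetic operations.
\end{theorem}

Suppose that $T$ is at most polynomial in $q$. Then \eqref{eq:size} holds with $m=1$ when $\sigma\log q$ is small enough. For a fixed $\sigma$, it holds with $m=\exp(O(\sqrt{\log q}))$. If the blocks are at least as long as the cost of an update, the amortized cost per observation is bounded.

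\subsection{Optimality}
\label{sec:opt}

The CBO algorithm ignores the motion of the robot. We now allow competing estimators to use odometry of one of the following kinds. In both cases $|p_t-p_{t-1}|\le K$, and the readings have independent Gaussian errors of known covariance $\sigma^2Q$, where $Q$ has eigenvalues in $[1/K,K]$.
\begin{itemize}
\item[(O1)] The readings are $p_t-p_{t-1}$, expressed in the frame of the robot at time $t-1$, and $\alpha_t-\alpha_{t-1}$.
\item[(O2)] The robot obeys exactly the bicycle equations of \cite{LF} with a known wheelbase $b$: the step $p_t-p_{t-1}$ has length $s_t$ and direction $\alpha_{t-1}+\psi_t$, and $\alpha_t=\alpha_{t-1}+s_tb^{-1}\sin\psi_t$. The readings are $(s_t,\psi_t)$. We assume $s_t,b\in[1/K,K]$ and $|1-s_tb^{-1}\cos\psi_t|\le1-1/K$.
\end{itemize}

\begin{theorem}\label{th:lower}
Take any map and trajectory satisfying A\ref{A:map}--\ref{A:bal}, with no odometry, with (O1) or with (O2). There is a finite family of perturbed maps and trajectories, with the same $\Tri$ and $(V_t)$ and satisfying the same assumptions with $2K$ in place of $K$, such that every estimator $\hat\theta$ has
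\[
\PP\Big(\err(\hat\theta,\theta')\geq c\,\frac{\sigma\log q}{\sqrt m}\Big)\geq\frac12
\]
under at least one member of the family, whose map is denoted by $\theta'$.
\end{theorem}

Hence, under \eqref{eq:size}, the minimax rate is $\sigma m^{-1/2}\log q$, which is of order $\sigma(q/T)^{1/2}\log q$. Storing the data or using odometry can improve only the constant. At small noise, a second pass yields the Cram\'er--Rao covariance itself. Whiten all the observations and regard them as a regression on the map and the poses. Add imaginary noise, and solve \eqref{eq:normal} by \eqref{eq:iter}, with the pilot obtained by fitting each pose to the CBO map (see Section~\ref{sec:pfeff}). Let $\check\theta$ be the real part of the map coordinates of the solution.

\begin{theorem}\label{th:eff}
Assume A\ref{A:map}--\ref{A:bal}, with no odometry or with (O1). Assume that \eqref{eq:size} holds with $c_\star$ small enough and that $\sigma^2\Lambda\le c$. Let $\mathcal C$ be the map block of the Cram\'er--Rao matrix $\sigma^2H^{-1}$ of this regression, in the anchor frame. Then, with probability at least $1-Cq^{-10}$,
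\[
\check\theta=\theta+Z+\Delta\;,
\]
where $Z\sim\mathcal N(0,\mathcal C)$ and $\E\,\rme^{\ell\cdot\Delta}\le\exp(C\sigma^2\Lambda\,\ell^\top\mathcal C\ell)$ for all $\ell$.
\end{theorem}

The method relies on the noise being Gaussian with known covariance. We do not treat trajectories chosen in response to the sensor noise. We also leave open the minimax rate when $\sigma$ and $m$ are both fixed and $q\to\infty$.

\section{Proofs}
\label{sec:proofs}

Two facts are used repeatedly. First, the brackets $\langle B_k,B_l\rangle$, taken without conjugation, all vanish, and so do those of $W=\int\Gamma\,\rmd B$. For a holomorphic $\Phi$, It\^o's formula therefore reads
\begin{equation}\label{eq:ito}
\rmd\Phi(y_\star+W_s)=\Phi'(y_\star+W_s)\,\rmd W_s\;.
\end{equation}
Second, if $M=\int\beta\cdot\rmd B$ with $|\beta|\le v$, then $\re M$ and $\im M$ are continuous martingales with quadratic variation at most $v^2$ on $[0,1]$. Hence
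\begin{equation}\label{eq:tail}
\E\,\rme^{\re M_1}\le\rme^{v^2/2}\;,\qquad\PP\Big(\sup_{s\le1}|M_s|\geq xv\Big)\le4\rme^{-x^2/4}\;.
\end{equation}

\subsection{Proof of Theorem~\ref{th:cls}}

By Cauchy's estimates, the first two derivatives of $f_a$ are bounded by $C$ on the ball of radius $1/(2K)$. Let $\rho\le\rho_0$, with $c_0$ small. For $|z-D_a\vt_\star|\le3\rho$ and $|y_a-y_{\star,a}|\le\rho$, writing $w_a=\nabla f_a(D_a\vt_\star)$, we get
\begin{equation}\label{eq:local}
\|\partial_zg_a(z,y_a)-w_aw_a^\top\|+|\nabla f_a(z)-w_a|\le C\rho\;.
\end{equation}
Moreover $H=\sum_aD_a^\top w_aw_a^\top D_a$, $\|DH^{-1/2}\|\le\kappa$ and $\|H^{-1/2}J^\top\|=1$.

{\em Step 1: contraction.} Suppose that $\max_a|y_a-y_{\star,a}|\le\rho_0$ and that the pilot is as in (ii). By \eqref{eq:local}, $\hat H\geq(1-C\kappa^2\rho_0)H\geq H/2$. The map $z\mapsto A_az-g_a(z,y_a)$ is $C\rho_0$-Lipschitz on the range of $\pi_a$, and $\pi_a$ is $1$-Lipschitz. So the right-hand side of \eqref{eq:iter}, with data $y$, is a Lipschitz function of $\vt^{(k)}\in\Cset^p$ for the norm $|J\cdot|$, with constant $2C\kappa^2\rho_0\le1/2$. A solution of $F(\vt,y)=0$ with $\max_a|D_a(\vt-\vt_\star)|\le\rho_0$ is unaffected by the projections, so it is a fixed point. This proves uniqueness in (i), and proves (ii) whenever such a solution exists.

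{\em Step 2: the solution is holomorphic.} For $\rho\le\rho_0$, let $\mathcal O_\rho$ be the set of $y\in\Cset^n$ such that $\max_a|y_a-y_{\star,a}|<\rho$ and $F(\cdot,y)$ has a zero $\Phi(y)$ with $\max_a|D_a(\Phi(y)-\vt_\star)|<\rho$. It contains $y_\star$, and $\Phi(y_\star)=\vt_\star$. At $(\Phi(y),y)$, \eqref{eq:local} gives
\[
\|H^{-1/2}(\partial_\vt F)H^{-1/2}-I\|\le C\kappa^2\rho\le\tfrac12\;,\qquad\|H^{-1/2}(\partial_yF+J^\top)\|\le C\kappa\rho\;.
\]
By uniqueness and the implicit function theorem, $\mathcal O_\rho$ is open, $\Phi$ is holomorphic on it, and
\begin{equation}\label{eq:deriv}
\|H^{1/2}(\Phi'(y)-H^{-1}J^\top)\|\le C\kappa^2\rho\le1\;,\qquad y\in\mathcal O_\rho\;.
\end{equation}
In particular $\|D\Phi'(y)\|\le2\kappa$. Since $D$ is injective, $\Phi$ is bounded, and limits of zeros are zeros. Hence, for $\rho<\rho_0$, the closure of $\mathcal O_\rho$ is a compact subset of $\mathcal O_{\rho_0}$.

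{\em Step 3: continuation along the noise.} Take $\rho=C_0\kappa\eps\sqrt{\log n}$, which is less than $\rho_0$ if $\eta$ is small enough. Let $\tau$ be the exit time of $y_\star+W$ from $\mathcal O_\rho$. By \eqref{eq:ito},
\begin{equation}\label{eq:mart}
\Phi(y_\star+W_{s\wedge\tau})-\vt_\star=\int_0^{s\wedge\tau}\Phi'\,\Gamma\,\rmd B\;.
\end{equation}
If $\tau\le1$, then at time $\tau$ one of the quantities $|W_a|$ or $|D_a(\Phi-\vt_\star)|$ equals $\rho$. By \eqref{eq:mart}, their coordinates are at most $(K+1)n$ stochastic integrals with integrands bounded by $2\kappa\eps$. By \eqref{eq:tail}, $\PP(\tau\le1)\le n^{-10}$ for $C_0$ large enough. On the complementary event, $\hat\vt=\Phi(\tilde y)$ exists, which gives (i) and (ii). Statement (iii) holds with
\[
\Delta=\re\int_0^{1\wedge\tau}(\Phi'-H^{-1}J^\top)\,\Gamma\,\rmd B\;.
\]
By \eqref{eq:deriv}, the integrand of $\ell\cdot\Delta$ is bounded by $C\kappa^2\rho\,\eps|H^{-1/2}\ell|\le C\eta\eps|H^{-1/2}\ell|$. Now \eqref{eq:tail} gives \eqref{eq:Delta}. \qed

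\subsection{Proof of Theorem~\ref{th:rate}}

Realize $\xi_{t,j}+\ii\xi'_{t,j}$ as $B_{t,j}(1)$. Let $\Sigma=(\Sigma^{\rm len},\Sigma^{\rm ang})$, and let $\Sigma_\star$ be its noise-free value. The number of corners lies between $q$ and $Cq$, and \eqref{eq:size} gives $\eps\log q\le\sqrt{c_\star}$.

\begin{lemma}\label{lem:stat}
There is a conformal noise $W$ of level $C\eps$ such that $\Sigma=\Sigma_\star+W_1$ with probability at least $1-Cq^{-10}$.
\end{lemma}

\begin{proof}
Replace $B(1)$ by $B(s)$ in the definition of $\Sigma$. The statistics are entire, so $\Sigma=\Sigma_\star+\int_0^1\Gamma\,\rmd B$ by \eqref{eq:ito}. Let $m_a\geq m$ be the number of times at which the corner $a$ is seen. For these times put
\[
X_{t,a}=\exp\Big(C_1\sigma\max_{j\in a}\sup_{s\le1}|B_{t,j}(s)|\Big)\;.
\]
For $C_1$ large enough, the squared gradients of $S_a^{\rm len}$ and $S_a^{\rm ang}$ along the path are at most $CX_{t,a}$. Each of the two rows of $\Gamma$ attached to $a$ thus has squared norm at most $C\sigma^2m_a^{-2}\sum_tX_{t,a}$. Each column has at most $C$ nonzero entries, because a landmark belongs to at most $C$ triangles. By the Cauchy--Schwarz inequality,
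\[
\sup_{s\le1}\|\Gamma_s\|^2\le C\eps^2\max_a\frac1{m_a}\sum_tX_{t,a}\;.
\]
With probability at least $1-q^{-10}$, all the $X_{t,a}$ are at most $x_0=\exp(C_\star\sigma\sqrt\Lambda)$; this fixes $C_\star$. If $\sigma^2\Lambda\le1$, then $x_0\le C$. Otherwise \eqref{eq:size} gives $x_0\Lambda\le m$. For fixed $a$, the $X_{t,a}$ are independent with means at most $C$. Since $\rme^x\le1+2x$ on $[0,1]$, Chernoff's bound gives
\[
\PP\Big(\sum_t\min(X_{t,a},x_0)\geq2Cm_a+12x_0\Lambda\Big)\le\rme^{-12\Lambda}\;.
\]
In both cases, $\sup_s\|\Gamma_s\|<C_2\eps$ with probability at least $1-Cq^{-10}$. Define $W$ by stopping the integral when $\|\Gamma\|$ reaches $C_2\eps$.
\end{proof}

\begin{lemma}\label{lem:pilot}
With probability at least $1-Cq^{-10}$, the pilot of Section~\ref{sec:pilot} satisfies $\max_a|v_a-D_a\theta|\le C\eps\log q$.
\end{lemma}

\begin{proof}
By A\ref{A:map}, $\im\Sigma^{\rm ang}_{\star,a}\geq2c_1$ for some $c_1>0$. Let $\tau$ be the first time at which a coordinate of $W$ has modulus $c_1$, and put
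\[
N_a=\im\int_0^{1\wedge\tau}\frac{\rmd W^{\rm ang}_a}{\Sigma^{\rm ang}_{\star,a}+W^{\rm ang}_a}\;.
\]
By \eqref{eq:tail} and Lemma~\ref{lem:stat}, with the required probability $\Sigma=\Sigma_\star+W_1$ and all coordinates of $W$ stay below $C\eps\sqrt{\log q}<c_1$. The lengths $|v_a|$ are then correct up to $C\eps\sqrt{\log q}$. Formula \eqref{eq:ito} for the principal logarithm gives $\operatorname{Arg}\Sigma_a^{\rm ang}=\gamma_a+N_a$.

Let $\Pi_0$ be the orthogonal projector onto the functions on corners whose sums vanish in each triangle and around each interior vertex. The true angles satisfy the constraints of step (i), so $\tilde\gamma-\gamma=\Pi_0N$. Up to a common rotation, the error in the direction of an edge $e$ is therefore $\chi_e\cdot\Pi_0N=(\Pi_0\chi_e)\cdot N$, where $\chi_e$ is the signed indicator of the tree path to $e$. By Lemma~\ref{lem:geo}(v), $|\Pi_0\chi_e|\le C\sqrt{\log q}$. By \eqref{eq:tail} and a union bound, all these errors are at most $C\eps\log q$ with the required probability.

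So, before step (iii), the $v_a$ are within $C\eps\log q$ of a common rotation of the $D_a\theta$. The paths of the breadth-first tree have at most $C\sqrt q$ edges. The provisional vector between the centroids thus has an error of at most $C\sqrt q\,\eps\log q$, while its true length is at least $c\sqrt q$. Step (iii) reduces the common rotation to an angle of at most $C\eps\log q$.
\end{proof}

By Lemma~\ref{lem:geo}(iv), the regression on $U$ with $f_a(z)=z\cdot z$ satisfies A\ref{A:reg}, with $\kappa$ and the other constants bounded by $C$. For $c_\star$ small, Theorem~\ref{th:cls} applies to $W^{\rm len}$, and the pilot is accurate enough by Lemma~\ref{lem:pilot}. Let $\ell\cdot u$ be a coordinate of $u_j$. Since $\bar u_{I_0}=0$ on $U$, Lemma~\ref{lem:geo}(iii)--(iv) gives
\begin{equation}\label{eq:green}
\ell^\top H^{-1}\ell=\sup_{u\in U\setminus\{0\}}\frac{(\ell\cdot u)^2}{|Ju|^2}\le C\log q\;.
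\end{equation}
Every coordinate of the two error terms in Theorem~\ref{th:cls}(iii) is thus sub-Gaussian with variance parameter $C\eps^2\log q$. A union bound gives $\max_j|\re\hat\vt_j-\theta_j|\le C\eps\log q$ with probability at least $1-Cq^{-10}$. Since $|J\hat\vt|\le C\sqrt q$, the stated number $k$ of iterations ensures $|J(\vt^{(k)}-\hat\vt)|\le\eps$. By \eqref{eq:green}, this adds at most $C\eps\sqrt{\log q}$ to the error.

It remains to count operations. By Lemma~\ref{lem:geo}(i), at most $C$ landmarks and triangles are seen at each time. By \cite{ST}, a symmetric diagonally dominant system with $O(q)$ nonzero entries can be solved to relative accuracy $\delta$, in the energy norm, in expected time $O(q\log^Cq\log(1/\delta))$. The Gram matrix of the constraints in step (i) of the pilot is of this type, since a corner belongs to one triangle and sits at one vertex. The form $\hat H$ on $U$ is within constant factors of $|Du|^2$, which is the form of two copies of a graph Laplacian, restricted by three linear constraints. A system in $\hat H$ is therefore solved by a preconditioned Richardson iteration with $O(\log(1/\delta))$ Laplacian solves. Because \eqref{eq:iter} is a contraction, it suffices to take $\delta=(\eps/q)^C$ throughout. \qed

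\subsection{Proof of Theorem~\ref{th:lower}}

Put $\lambda=q^{1/4}$ and $\zeta=c_2\sigma m^{-1/2}\log q$, with $c_2$ small. By Lemma~\ref{lem:geo}(i), there are $M\geq c\sqrt q$ landmarks $z_1,\dots,z_M$ at mutual distances at least $4\lambda$. By connectedness, for each $i$ there is a landmark $z_i'$ with $\lambda\le|z_i-z'_i|\le\lambda+K$. Define the vector field
\[
\phi_i(x)=\zeta\Big(1-\frac{\log\max(1,|x-z_i|)}{\log\lambda}\Big)_+\frac{z_i-z'_i}{|z_i-z'_i|}\;.
\]
Under hypothesis $i$, every landmark and every robot position $x$ is moved to $x+\phi_i(x)$. The headings are unchanged, except in case (O2), which is treated below. The Lipschitz constant of $\phi_i$ is at most $\zeta/\log\lambda\le4c_2K$. Any two points of $\Omega$ are joined in $\Omega$ by a curve of length at most $K^2$ times their distance, so the piecewise affine interpolant of $\phi_i$ is $Cc_2$-Lipschitz on $\Omega$. The assumptions are therefore preserved with $2K$.

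Let $L_j$ be the Lipschitz constant of $\phi_i$ on the disc of center $\theta_j$ and radius $2K$. It is at most $C\zeta/\{(1+|\theta_j-z_i|)\log\lambda\}$, and it vanishes if $|\theta_j-z_i|>\lambda+2K$. Hence $\sum_jL_j^2\le C\zeta^2/\log\lambda$. For $j\in V_t$, both $\theta_j-p_t$ and, when odometry is present, $p_t-p_{t-1}$ change by at most $KL_j$. By A\ref{A:bal}, the sum of the squares of all these changes is at most $Cm\zeta^2/\log\lambda$.

In case (O2), identify $\R^2$ with $\Cset$. The bicycle equations are equivalent to
\[
\alpha_t=\alpha_{t-1}+b^{-1}\im\{(p_t-p_{t-1})\rme^{-\ii\alpha_{t-1}}\}\;.
\]
Keep the initial heading and define the new headings by this recursion. Its derivative in $\alpha_{t-1}$ on the original trajectory is $1-s_tb^{-1}\cos\psi_t$. Let $\omega_t$ be the change of heading and $\nu_t\le Cc_2$ the modulus of the change of $p_t-p_{t-1}$. By induction, $|\omega_t|\le Cc_2$ and $|\omega_t|\le(1-\frac1{2K})|\omega_{t-1}|+C\nu_t$. Thus $\sum_t\omega_t^2\le C\sum_t\nu_t^2$. The pair $(s_t,\psi_t)$ changes by at most $C(\nu_t+|\omega_{t-1}|)$, and each bearing by an additional $|\omega_t|$.

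In all cases, the Kullback--Leibler divergence of the law $\PP_i$ of the data from the original law $\PP_0$ satisfies
\[
\mathrm{KL}(\PP_i\|\PP_0)\le\frac{Cm\zeta^2}{\sigma^2\log\lambda}\le Cc_2^2\log q\le\tfrac14\log M\;.
\]
By Fano's inequality, any guess of $i$ is wrong, for some $i$, with probability at least $1-(\max_i\mathrm{KL}(\PP_i\|\PP_0)+\log2)/\log M\geq1/2$. The distance between the landmarks $z_i$ and $z'_i$ increases by $\zeta$ under hypothesis $i$ and is unchanged under the others. An estimate with loss less than $\zeta/4$ thus identifies $i$. \qed

\subsection{Proof of Theorem~\ref{th:eff}}
\label{sec:pfeff}

The parameter $\vt$ now consists of $\theta\in U$ and all the poses. The local coordinates $D_a\vt$ are $(\theta_j-p_t,\alpha_t)$ for a sensor reading, and $(p_t-p_{t-1},\alpha_{t-1},\alpha_t)$ for an odometry reading.

\begin{lemma}\label{lem:full}
Under A\ref{A:map}--\ref{A:bal}, with no odometry or with (O1), this regression satisfies A\ref{A:reg} with all constants, including $\kappa$, bounded by $C$.
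\end{lemma}

\begin{proof}
Take the true headings in $(-\pi,\pi]$. The modulus and a branch of the argument extend holomorphically to a complex ball of radius $c$ around any real vector of length in $[1/K,K]$. The odometry functions are entire. This gives (a).

Let $u$ have components $u_j$ for the landmarks, $b_t$ for the positions and $\omega_t$ for the headings. Put $e_{t,j}=u_j-b_t-\omega_t(\theta_j-p_t)^\perp$. The part of $Ju$ attached to $y_{t,j}$ has norm within constant factors of $|e_{t,j}|$. If the edge $jk$ is seen at time $t$, then
\begin{equation}\label{eq:edge}
u_k-u_j-\omega_t(\theta_k-\theta_j)^\perp=e_{t,k}-e_{t,j}\;.
\end{equation}
Take the scalar product with $\theta_k-\theta_j$, square, and sum over the edges and their sightings. Lemma~\ref{lem:geo}(iv) yields $m\sum_{jk}|u_k-u_j|^2\le C|Ju|^2$. By A\ref{A:bal}, an edge is seen at each time and no edge is seen more than $Km$ times. So \eqref{eq:edge} gives $\sum_t\omega_t^2\le C|Ju|^2$. Finally, $|u_j-b_t|\le|e_{t,j}|+K|\omega_t|$ and $|V_t|\le C$. In the same way, $|b_t-b_{t-1}|$ is controlled by the odometry part of $Ju$ and by $|\omega_{t-1}|$. Hence $|Du|\le C|Ju|$. These bounds also show that $Ju=0$ implies $u=0$.
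\end{proof}

With probability at least $1-Cq^{-10}$, all the real noises are at most $C\sigma\sqrt\Lambda$ and the conclusion of Theorem~\ref{th:rate} holds. For each $t$, choose an edge $jk$ seen at time $t$. Estimate $\alpha_t$ by aligning the observed vector from $j$ to $k$ with $\hat\theta_k-\hat\theta_j$, and then $p_t$ by matching the observed position of $j$ with $\hat\theta_j$. The resulting pilot has error at most $C(\eps\log q+\sigma\sqrt\Lambda)\le\rho_0$.

Lift each observed angle to the real value closest to its pilot prediction. On the same event, the result differs from the real-valued regression of Lemma~\ref{lem:full} only by multiples of $2\pi$, added to some headings and to both sides of some equations. This does not affect the map coordinates of the solution. Since $q\le n\le CT$, Theorem~\ref{th:cls} applies with $W=\sigma B$ and $\eta\le C\sigma\sqrt\Lambda$. Statement (iii), restricted to the map, is the claim. \qed

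\subsection{Proof of Theorem~\ref{th:ml}}

The design satisfies A\ref{A:map}--\ref{A:bal} with an absolute $K$ and $T=2mL^2$, so Lemma~\ref{lem:full} applies. Here $a=(t,j)$ runs over the $3T$ rays, and $d_a=\theta_j-p_t$ is a unit vector. Let $\xi\in\R^{6T}$ be the standardized noise, with range coordinates $\xi_a^{\rm r}$. Put $\Pi=JH^{-1}J^\top$ and $u^\circ=\sigma H^{-1}J^\top\xi$. Let $P$ project onto the range coordinates. Let $P'$ project onto the vectors carried by the bearing coordinates whose sum vanishes at each time.

{\em Step 1: an event.} A translation $b$ of one pose is sent by $J$ to the vector $-(d_a\cdot b,\,d_a^\perp\cdot b)_a$ over its three rays. This vector has squared norm $3|b|^2$. Its bearing part has sum zero and carries half of that squared norm. Such vectors span a subspace of dimension $2T$ of the range of $\Pi$, so $\operatorname{tr}(P'\Pi)\geq T$. Also $\operatorname{tr}(\Pi P(I-\Pi))=0$, and each $D_au^\circ$ is Gaussian with covariance at most $C\sigma^2I$. By the inequalities of Markov and Chebyshev, with probability at least $9/10$,
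\begin{gather*}
\sum_t|\xi_t|^4\le CT\;,\qquad\sum_a|D_au^\circ|^4\le C\sigma^4T\;,\qquad|P'\Pi\xi|^2\geq T-C\sqrt T\;,\\
\Big|\sum_a\xi^{\rm r}_a\Big|+|\xi^\top\Pi P(I-\Pi)\xi|\le C\sqrt T\;.
\end{gather*}
We work on this event, where also $|\xi|^2\le CT$. Fix a small absolute constant $\delta$. By the choice of the constants in the theorem, $\sigma\le\delta$ and $\sigma^2T\geq1/\delta$.

Consider a minimizer $\vt_\star+u$ with loss at most $\delta$; if there is none, we are done. Express it in the anchor frame. Passing from the optimal alignment to that frame requires a rotation by an angle of at most $C\err/\sqrt q$. Therefore
\begin{equation}\label{eq:frame}
\max_j|u_j|\le C\err(\hat\theta^{\rm ML},\theta)\le C\delta\;.
\end{equation}
We take the heading errors in $(-\pi,\pi]$.

{\em Step 2: linearization.} For the fitted map, the fitted pose at time $t$ is at least as good as the true pose. Its residuals are thus at most $C(\delta+\sigma|\xi_t|)$. The three landmarks, expressed in the fitted frame of the robot, are then within this distance of their true values. Subtracting two of them bounds the heading error in the same way. Hence $|D_au|\le C(\delta+\sigma|\xi_t|)$. Distinguishing whether $\sigma|\xi_t|\le\delta$ or not, we obtain
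\begin{equation}\label{eq:four}
\sum_a|D_au|^4\le C\delta^2|Ju|^2+C\sigma^4T\;.
\end{equation}
For any $u'$, write the residual vector at $\vt_\star+u'$ as $Ju'-\sigma\xi+e(u')$. Then $|e_a(u')|\le C(|D_au'|+\sigma|\xi_a|)^2$. This is Taylor's formula when the bracket is small. Otherwise it holds because ranges are Lipschitz and bearing residuals are bounded. Thus $|e(u)|\le C\delta|Ju|+C\sigma^2\sqrt T$ and $|e(u^\circ)|\le C\sigma^2\sqrt T$.

Comparing the cost of the minimizer with that of $\vt_\star$ gives $|Ju|\le C\sigma\sqrt T$. Comparing it with that of $\vt_\star+u^\circ$ then gives $|Ju-\sigma\xi|\le\sigma|(I-\Pi)\xi|+C\delta\sigma\sqrt T$. By Pythagoras' theorem,
\begin{equation}\label{eq:lin}
|Ju-\sigma\Pi\xi|+|e(u)|\le C\sigma\sqrt{\delta T}\;.
\end{equation}

{\em Step 3: dilation.} Let $1+x_a$ be the fitted ranges, so that $x=P(Ju+e(u))$. Dilating the fitted map and positions leaves the bearings unchanged. Optimality therefore gives $\sum_a(1+x_a)(x_a-\sigma\xi_a^{\rm r})=0$. By \eqref{eq:lin} and Step~1,
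\[
\sum_ax_a=\sigma\sum_a\xi^{\rm r}_a+\sigma^2\xi^\top\Pi P(I-\Pi)\xi+O(\sqrt\delta\,\sigma^2T)=O(\sqrt\delta\,\sigma^2T)\;.
\]
Let $w_a=u_j-b_t$ be the error on the ray $a$. For every $w\in\R^2$,
\[
|d_a+w|-1=d_a\cdot w+\tfrac12(d_a^\perp\cdot w)^2+O(|w|^3)\;.
\]
By \eqref{eq:four} and the Cauchy--Schwarz inequality, $\sum_a|w_a|^3\le C\delta\sigma^2T$. The bearing coordinates of $Ju$ are $d_a^\perp\cdot w_a-\omega_t$, and $P'$ removes $\omega_t$. So \eqref{eq:lin} and Step~1 give
\[
\sum_a(d_a^\perp\cdot w_a)^2\geq|P'Ju|^2\geq(1-C\sqrt\delta)\,\sigma^2T\;.
\]
For $\delta$ small enough, we conclude that $\sum_ad_a\cdot w_a\le-\sigma^2T/4$.

The three vectors $d_a$ at a given time sum to zero, and so do the vectors $d_a$ which end at a given interior landmark. Only the $4L$ boundary landmarks contribute to $\sum_ad_a\cdot w_a$, each through at most $3m$ rays. Hence $12mL\max_j|u_j|\geq\sigma^2mL^2/2$, that is, $\max_j|u_j|\geq\sigma^2L/24$. The theorem follows from \eqref{eq:frame}. \qed

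\appendix

\section{Geometric controls}
\label{app:geo}

In this appendix, $a=(j,k,l)$ runs over the corners and $D_au=u_k-u_j$. We use Korn's inequality in the following form. If $\Omega$ is a $K$-bi-Lipschitz image of a square and $u\in H^1(\Omega;\R^2)$, there is a constant skew-symmetric matrix $A$ such that
\begin{equation}\label{eq:korn}
\int_\Omega|\nabla u-A|^2\le C\int_\Omega|\nabla u+\nabla u^\top|^2\;,
\end{equation}
where $C$ depends only on $K$. This holds because $\Omega$ is a John domain with constant depending only on $K$, see \cite{ADM}. It is also the linearization of the rigidity estimate in \cite{FJM}, whose constant is invariant under dilations and uniform over such families of domains.

\begin{lemma}\label{lem:geo}
Assume A\ref{A:map}.
\begin{enumerate}[(i)]
\item A unit disc meets at most $C$ triangles. The graph distance $d$ satisfies $|\theta_j-\theta_k|/K\le d(j,k)\le C(1+|\theta_j-\theta_k|)$.
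\item Sets $I_0,I_1$ of size at least $cq$, with $|\bar\theta_{I_1}-\bar\theta_{I_0}|\geq c\sqrt q$, can be computed from $\Tri$ and $K$ in $O(q)$ operations.
\item For $f\in\R^q$, $\max_{j,k}|f_j-f_k|\le C\sqrt{\log q}\,|Df|$ and $|\bar f_{I_1}-\bar f_{I_0}|\le C|Df|$.
\item For $u\in U$, $|Du|^2\le C\sum_a(D_a\theta\cdot D_au)^2$.
\item Let $(x_a)$ have zero sum in each triangle and around each interior vertex. Then its signed sum along any path of the medial graph is at most $C\sqrt{\log q}\,|x|$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi:\mathcal Q=[0,\sqrt q]^2\to\Omega$ be the bi-Lipschitz map.

(i) The triangles have disjoint interiors, areas at least $c$ and diameters at most $K$. This gives the first claim and the lower bound on $d$. The image of a segment under $\Psi$ joins $\theta_j$ to $\theta_k$ and has length at most $K^2|\theta_j-\theta_k|$. It meets a connected family of at most $C(1+|\theta_j-\theta_k|)$ triangles.

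(ii) Let $k$ maximize $d(1,k)$. By (i), both $d(1,k)$ and $|\theta_1-\theta_k|$ are of order $\sqrt q$. Take for $I_0$ and $I_1$ the graph balls of radius $c_3\sqrt q$ around $1$ and $k$. For $c_3$ small, their centroids are at distance at least $c\sqrt q$. By (i), each ball contains the vertices of all the triangles which meet a Euclidean disc of radius $c\sqrt q$ around its center. The part of $\Omega$ in that disc has area at least $cq$.

(iii) Let $g$ be the piecewise affine interpolant of $f$, composed with $\Psi$. Let $\bar g$ be its mean on $\mathcal Q$, and put $x_j=\Psi^{-1}(\theta_j)$. The $L^2$ and $L^\infty$ norms of $\nabla g$ are at most $C|Df|$. The potential estimate $|g(x)-\bar g|\le C\int_{\mathcal Q}|\nabla g(z)||x-z|^{-1}\rmd z$, see \cite[Lemma 7.16]{GT}, gives
\[
|f_j-\bar g|\le C|Df|+C\int_{\mathcal Q}\frac{|\nabla g(z)|}{1+|x_j-z|}\,\rmd z\;.
\]
The first bound follows from the Cauchy--Schwarz inequality. By (i), the average of $(1+|x_j-z|)^{-1}$ over $I_0$ or $I_1$ is at most $C/\sqrt q$ for every $z$. The second bound follows in the same way.

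(iv) Put $s^2=\sum_a(D_a\theta\cdot D_au)^2$. On each triangle, the three numbers $D_a\theta\cdot D_au$ are the values on the three sides of the quadratic form given by the symmetric gradient of the interpolant of $u$. By the bounds on sides and angles, they control this symmetric gradient. By \eqref{eq:korn}, there is $\omega\in\R$ with $|D(u-\omega\theta^\perp)|\le Cs$. Apply the second bound of (iii) to the second coordinate of $u-\omega\theta^\perp$. Since $u\in U$, this gives $|\omega||\bar\theta_{I_1}|\le Cs$, so $|\omega|\sqrt q\le Cs$. Hence $|Du|\le Cs$.

(v) The medial graph is planar and connected. As $\Omega$ is a topological disc, its bounded faces correspond to the triangles and to the interior vertices, and each is bounded by a directed cycle. These cycles generate the cycle space. So $x_a=s_{jl}-s_{jk}$ for some function $s$ on the unoriented edges. For each vertex $j$, let $f_j$ be the value of $s$ on one edge at $j$. The value of $s$ on any other edge at $j$ differs from $f_j$ by at most the sum of $|x_a|$ over the corners at $j$. Degrees are bounded, so this difference is at most $C|x|$, and $|Df|\le C|x|$. The claim follows from (iii).
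\end{proof}

\end{document}
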